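# NETWORK REINFORCEMENT WITH MANY TARGETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F(k)$ be the minimum cost of reinforcing a capacitated network, with parallel edges allowed, so that it contains $k$ disjoint spanning trees. We ask whether work can be shared between different targets $k$. We prove that any sequence of minimum cut tests, with integer capacities that rise and fall arbitrarily, can be read from the functions $F$ of two networks whose number of edges is nearly linear in the size of the sequence. Under the Orthogonal Vectors hypothesis, the same construction shows that computing $F(1),\dots,F(K)$ on $m$ edges needs $(Km)^{1-o(1)}$ time, for $K=m^\gamma$ and every fixed $0<\gamma\le 1$. This is tight for the class of networks that we use. Under the combinatorial 4-clique hypothesis, combinatorial algorithms need $n^{4-o(1)}$ time to compute $F$ on $n$ vertices and $O(n^2)$ edges.

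## 1. INTRODUCTION

Let $G=(V,E)$ be a graph with $n$ vertices and $m$ edges, possibly parallel. For a partition $\Phi$ of $V$, let $\delta(\Phi)$ be the set of edges that join different parts. Given weights $s\ge 0$ on the edges, the *strength* is

$$\sigma(G,s)=\min_{|\Phi|\ge 2}\ \frac{s(\delta(\Phi))}{|\Phi|-1}.$$

For integer weights, read as multiplicities, $\lfloor\sigma\rfloor$ is the largest number of disjoint spanning trees [Tutte, 1961], [Nash-Williams, 1961].

Suppose that up to $u(e)$ copies of the edge $e$ can be bought, at cost $d(e)$ each. Both numbers are nonnegative integers, and edges that already exist have cost zero. The *reinforcement problem* with *target* $k$ is

$$F(k)=\min\{\,dx \;:\; x(\delta(\Phi))\ge k(|\Phi|-1)\text{ for all }\Phi,\ \ 0\le x\le u\,\}. \tag{1}$$

It was introduced in [Cunningham, 1985], and solved in $O(n^4)$ time in [Gabow, 1998] and [Barahona, 2006]. For unit capacities and polynomially bounded costs there is now a randomized $m^{1+o(1)}$ algorithm [Fleischmann et al., 2026], so in that case little is left to gain for a single target.

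The algorithm of [Barahona, 2006] keeps $k$ fixed and adds the edges in order of cost. The optimal partition only becomes coarser, and the whole process fits in the time bound for one test of whether $\sigma\ge k$. The algorithm of [Cheng and Cunningham, 1994] keeps the graph fixed and varies $k$, and it also fits in that bound. Both rest on the parametric technique of [Gallo et al., 1989]. It is natural to ask whether the two savings can be combined, so that (1) is solved for many targets in about the time needed for one.

We show that when edges are added and $k$ is raised together, these two monotone operations can imitate arbitrary changes in a flow network.

- Consider a sequence of minimum cut tests with arbitrary insertions and deletions of arcs, of total size $M$. Its answers can be read from the values of $F$ on two networks with $O(M\log^3M)$ edges (Theorem 7). This needs no hypothesis.
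- Under the Orthogonal Vectors hypothesis, the table $F(1),\dots,F(K)$ needs $(Km)^{1-o(1)}$ time for $K=m^\gamma$, $0<\gamma\le1$ (Theorem 9). Under the same hypothesis, reporting the exact strength, or the exact maximum density, after each of $m$ weighted insertions needs $m^{2-o(1)}$ time, even if the insertions are known in advance (Theorem 10).
- Under the combinatorial clique hypotheses, on networks with $O(n^2)$ edges, combinatorial algorithms need $n^{4-o(1)}$ time to compute $F$ (Theorem 11), and $n^{3-o(1)}$ time to tabulate it when all capacities are one (Theorem 12).

Our networks belong to a class in which one target takes $m^{1+o(1)}$ time (Lemma 3). On this class the lower bounds for evaluating $F$ are therefore matched by solving each target separately. All the time bounds concern exact answers, and all the lower bounds on time are conditional.

The closest earlier results are the conditional quadratic lower bounds for incremental maximum flow in [Dahlgaard, 2016] and [Saranurak and Wang, 2026]. There an arc can be inserted at the source or at the sink, so a chosen vertex can be pushed to either side of the cut. Here insertions push in one direction only. The one opposite force is $k$, and it acts equally on all vertices. Cancelling its unwanted effect directly costs one edge per vertex per target, and our main task is to avoid this cost.

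For the densest subgraph under insertions only, [Henzinger et al., 2015] gives a conditional bound of $n^{1/3-o(1)}$ per operation. It holds for unweighted graphs, but only for worst-case time. We know of no earlier superlinear lower bound for reinforcement with many targets. The use of orthogonal vectors and triangles against dynamic problems comes from [Abboud and Vassilevska Williams, 2014], and for 4-cliques see [Jin and Xu, 2022]. Minimum cuts that run through many configurations as parameters move were built in [Carstensen, 1983] and [Allman et al., 2022]. There the coefficients of the parameters can be chosen arc by arc, which is not possible with $k$.

Section 2 introduces our class of networks and shows how to read information from their costs. Section 3 contains the main construction. Section 4 applies it to sequences of minimum cut problems, and Section 5 derives the bounds on running time.

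Some notation is used throughout. For a vector $b$ and a set $T$ we write $b(T)=\sum_{v\in T}b(v)$. In a graph with edge weights $w$, the weighted degree of $v$ is $w(v)$, and $w[T]$ is the weight of the edges with both ends in $T$. The value $\mathbf 1(\cdot)$ is 1 if the condition holds and 0 otherwise. The vector $u_j$ equals $u$ on the edges of cost at most $j$, and is zero elsewhere. Running times refer to a word RAM in which each input number fits in $O(1)$ words.

## 2. NETWORKS WITH A HUB

### 2.1. The cost function.

Define the *deficiency*

$$\operatorname{def}(s,k)=\max_\Phi\ \big\{k(|\Phi|-1)-s(\delta(\Phi))\big\}, \tag{2}$$

where the partition $\{V\}$ is allowed. This is the attack problem of [Cunningham, 1985]. The deficiency is nonnegative, and it is zero exactly when $\sigma(G,s)\ge k$. The next formula is implicit in the known greedy algorithms for (1).

**Lemma 1.** *If all costs lie in $\{0,\dots,q\}$ and (1) is feasible, then*

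$$F(k)=\sum_{j=0}^{q-1}\operatorname{def}(u_j,k).$$

*Proof.* Let $E_{>j}$ be the set of edges of cost greater than $j$, so that $dx=\sum_{j<q}x(E_{>j})$. For a feasible $x$ and any $\Phi$,

$$x(E_{>j})\ge x(\delta(\Phi))-u_j(\delta(\Phi))\ge k(|\Phi|-1)-u_j(\delta(\Phi)).$$

Hence $F(k)$ is at least the sum.

Consider the polymatroid $\{x\ge0: x(S)\le k\operatorname{rk}(S)\text{ for }S\subseteq E\}$, where $\operatorname{rk}$ is the rank function of the graphic matroid. By [Edmonds, 1970], every vector of it that is maximal subject to $x\le s$ satisfies

$$x(E)=\min_{S\subseteq E}\{k\operatorname{rk}(S)+s(E\setminus S)\}=k(n-1)-\operatorname{def}(s,k).$$

Choose $x_0\le\dots\le x_q$ in the polymatroid, with $x_j$ maximal subject to $x_j\le u_j$. Then $x_q(E)=k(n-1)$. At most $k(n-|\Phi|)$ of this lies inside the parts of any $\Phi$, so $x_q$ is feasible. By maximality $x_q$ agrees with $x_j$ on the edges of cost at most $j$. Thus $x_q(E_{>j})=\operatorname{def}(u_j,k)$ for every $j$. □

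### 2.2. Optimal partitions.

Let $V=W\cup\{h\}$, let $H=G-h$, and let $w$ be the restriction of $u$ to $H$. We call $(G,u,d)$ a *hub network* if

- every edge of $H$ has cost zero, and
- for every $v\in W$, the edges of cost zero between $v$ and $h$ have total capacity at least $w(v)$.

**Lemma 2.** *In a hub network let $u_0\le s\le u$, and let $s(h,v)$ be the total of $s$ on the edges between $h$ and $v$. Then*

$$\operatorname{def}(s,k)=\max_{T\subseteq W}\Big\{\sum_{v\in T}\big(k-s(h,v)-w(v)\big)+w[T]\Big\}. \tag{3}$$

*Proof.* Take an optimal partition in (2) with as many parts as possible. Suppose that it has a part $S$ with $h\notin S$ and $|S|\ge2$, and let $v\in S$. If $w(v)\le k$, making $v$ a part by itself does not decrease the value. If $w(v)>k$ then $s(h,v)>k$, and merging $S$ with the part of $h$ increases the value. Both cases contradict the choice of the partition.

So the partition consists of the singletons of some $T\subseteq W$ and the part $V\setminus T$. The value of such a partition is the expression in (3). □

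**Lemma 3.** *In a hub network with polynomially bounded data, $F(k)$ can be computed for one integer $k$ in $m^{1+o(1)}$ time.*

*Proof.* We may take $x=u$ on the edges of cost zero. By Lemma 2, such an $x$ is feasible if and only if, for every $T\subseteq W$, its total on the edges with an end in $T$ is at least $k|T|$. By the supply-demand theorem [Gale, 1957], this means that each edge $e$ can ship at most $x(e)$ units to its ends in $W$ so that every vertex of $W$ receives $k$ units.

Hence $F(k)$ is the value of a transportation problem with $O(m)$ arcs, in which $e$ supplies up to $u(e)$ units at cost $d(e)$ each. Minimum cost flow with polynomially bounded integer data takes $m^{1+o(1)}$ time [van den Brand et al., 2023]. □

### 2.3. Reading a schedule from the costs.

Let $H$ be a graph on $W$ with nonnegative integer edge weights $w$. Integer vectors $b_0,\dots,b_{q-1}$ on $W$ define the *profit functions*

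$$f_i(T)=b_i(T)+w[T],\qquad T\subseteq W.$$

We call $i$ a *round*. Each $f_i$ is supermodular and $f_i(\emptyset)=0$. A vertex $p$ is a *witness* if, in every round with $\max f_i>0$, it belongs to every maximizer of $f_i$. A *change* in a sequence of vectors is a pair $(i,v)$ such that the entry of $v$ differs between rounds $i-1$ and $i$.

A *schedule* is a sequence of profit functions written in the form

$$b_i(v)=t_i-g_i(v),\qquad 0=t_0<t_1<\dots<t_{q-1},\qquad g_0\le g_1\le\dots\le g_{q-1},$$

with integers $t_i$ and integer vectors $g_i$. Given a schedule with a witness $p$, put

$$k_0=1+\max_{i,v}\big(2w(v)+|g_i(v)|\big),\qquad k_i=k_0+t_i,\qquad K=k_{q-1}.$$

We build a hub network $G$. It contains $H$, with cost zero and capacities $w$. Between $h$ and each $v\in W$ it has

- an edge of cost $0$ and capacity $k_0+g_0(v)-w(v)$, which is at least $w(v)$,
- for each change $(i,v)$ of $g$, an edge of cost $i$ and capacity $g_i(v)-g_{i-1}(v)$,
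- an edge of cost $q$ and capacity $K$.

Let $G^+$ be $G$ with one more edge $hp$, of cost zero and capacity one, and let $F^+$ be its cost function. The edges of cost $q$ make both problems feasible for $k\le K$. All costs and capacities are at most $2K$. The number of edges depends on the number of changes of $g$, so this is the quantity that we have to keep small.

**Lemma 4.** *For each round $i$ the following are equivalent:*

a) $\max f_i=0$,

b) $\sigma(G,u_i)\ge k_i$,

c) $F(k_i)-F^+(k_i)\le i$.

*Proof.* For $0\le j<q$ put $f_{ij}(T)=t_i|T|-g_j(T)+w[T]$. Lemma 2 gives $\operatorname{def}(u_j,k_i)=\max f_{ij}$. Since $f_{ii}=f_i$, a) and b) are equivalent.

In $G^+$ the function to be maximized is $f_{ij}(T)-\mathbf 1(p\in T)$. Call $j$ *exposed* if every maximizer of $f_{ij}$ contains $p$. By integrality, the maximum drops by one if $j$ is exposed, and is unchanged otherwise. By Lemma 1, $F(k_i)-F^+(k_i)$ is the number of exposed indices.

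Suppose that a) holds. For $j\ge i$ we have $f_{ij}\le f_i\le0$, so the empty set is a maximizer. Thus at most $i$ indices are exposed.

Suppose that a) fails, and let $T$ maximize $f_i$. Take $j\le i$ and a set $X$ with $p\notin X$. Then

$$f_{ij}(X\cup T)-f_{ij}(X)\ \ge\ f_i(X\cup T)-f_i(X)\ \ge\ f_i(T)-f_i(X\cap T)\ >\ 0.$$

The first inequality uses $g_j\le g_i$, and the second uses supermodularity. The third holds because $X\cap T$ misses the witness. So $X$ does not maximize $f_{ij}$, and the $i+1$ indices $0,\dots,i$ are all exposed. □

## 3. THE CONSTRUCTION

We now turn profits that move in both directions into a schedule with few changes. Let $H$ have $N\ge1$ vertices, let $q=2^L$ with $L\ge1$, and let $A\ge 1$ be an integer. The given profits have the form

$$b_i=\beta_i+\sum_{j\in I_i}\pi_j. \tag{4}$$

Here the integer vectors $\beta_0,\dots,\beta_{q-1}$ have $P$ changes in total, each of absolute value at most $A$. The *patterns* $\pi_1,\dots,\pi_\rho$ are fixed vectors in $\{0,\dots,A\}^W$, and the sets $I_i\subseteq\{1,\dots,\rho\}$ are arbitrary. Let $\mu=2^r$ be the least power of two greater than $NL+P$, and put

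$$R=ALq,\qquad \kappa=\rho+L+1,\qquad B=\max_v\big(w(v)+|\beta_0(v)|\big).$$

We write $f'_i$ for the profit functions of the schedule being built.

The main device is a binary counter that gives each vertex of $W$ the extra profit $R-t_i$. This cancels the growth of $t_i$ without any change of $g$ on $W$. Each bit of the counter is a large set of vertices that move together. It is turned one way by raising $g$ at a few of its vertices on average. It is turned back by the growth of $t_i$, which acts on all of its vertices at once.

### 3.1. The targets.

Write $i=\sum_{\ell<L}i_\ell2^\ell$ in binary, and define

$$\omega_\ell=A(\ell+2)2^\ell,\qquad t_i=\sum_{\ell<L}i_\ell\,\omega_\ell.$$

By induction $\sum_{j<\ell}\omega_j=A\ell2^\ell$. In particular $t_{q-1}=R$. The passage from $i-1$ to $i$ sets one bit $\ell$ and clears all lower bits, and then

$$t_i-t_{i-1}=\omega_\ell-A\ell2^\ell=A\,2^{\ell+1}\ \ge\ 2A. \tag{5}$$

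### 3.2. Blocks.

Integers $\gamma_0,\dots,\gamma_{q-1}$ are *admissible prices* if $0\le\gamma_i\le\mu R$ and the sequence $\theta_i=\mu t_i+\gamma_i$ is nondecreasing. A *block* with these prices is a copy of the $r$-dimensional cube, with vertices $z_0,\dots,z_{\mu-1}$ in any order. Its edges have weight $8R$, and

$$g_i(z_j)=4Rr+\varphi_i(z_j),\qquad \varphi_i(z_j)=\min\{2R,\ \max\{0,\ \theta_i-2Rj\}\}.$$

**Lemma 5.** *Let $Z$ be a block in which each vertex has at most one edge to the outside, of weight at most $2R$. Then*

a) *on $Z$ the vectors $g_i$ are nondecreasing and have at most $q+\mu$ changes,*

b) *any vertex set can be modified inside $Z$, without decreasing $f'_i$, so that it contains all of $Z$ or none of it,*

c) *if all of $Z$ is taken, its vertices and internal edges contribute $-\gamma_i$ to $f_i'$.*

*Proof.* Since $\theta_i$ is nondecreasing, so is $g_i$. A change $(i,z_j)$ occurs only if the open intervals $(\theta_{i-1},\theta_i)$ and $(2Rj,2R(j+1))$ meet. Each of these two families consists of disjoint intervals, so there are at most $q+\mu$ such pairs. This proves a).

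For $X\subseteq Z$ let $\partial X$ be the set of cube edges leaving $X$. The cube is $r$-regular, so the vertices of $X$ and the edges inside $X$ contribute

$$\sum_{z\in X}\big(t_i-\varphi_i(z)\big)-4R\,|\partial X|. \tag{6}$$

Since $0\le\theta_i\le2\mu R$, we have $\varphi_i(Z)=\theta_i$. For $X=Z$ the value of (6) is therefore $\mu t_i-\theta_i=-\gamma_i$, which proves c).

For b) we use the standard inequality $|\partial X|\ge\min\{|X|,\mu-|X|\}$. To see it, join each ordered pair of vertices by the path that corrects their coordinates from left to right. Each edge is used $\mu/2$ times in each direction, so $|\partial X|\,\mu/2\ge|X|(\mu-|X|)$.

Now move the smaller of $X$ and $Z\setminus X$ to the other side. Each moved vertex changes the sum in (6) by at most $2R$, and the contribution of outside edges by at most $2R$. The removal of the term $-4R|\partial X|$ pays for both. □

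### 3.3. The schedule.

Let $\operatorname{rise}_i(v)$ and $\operatorname{fall}_i(v)$ be the total increase and the total decrease of $\beta(v)$ up to round $i$. Thus $\beta_i=\beta_0+\operatorname{rise}_i-\operatorname{fall}_i$, and both totals are at most $qA\le R$. In the steps below, the edges that enter a block end at distinct vertices of that block. This is possible because $\mu\ge N$ and $\mu\ge P$.

**Construction A**

- **Step 0** (the given graph). Start with $H$. For $v\in W$ set $g_i(v)=R-\beta_0(v)+\operatorname{fall}_i(v)$.

- **Step 1** (the counter). For each $\ell<L$ add a block with prices $\gamma_i=i_\ell N\omega_\ell$. Join each $v\in W$ to it by an edge of weight $\omega_\ell$.

- **Step 2** (the patterns). For each pattern $\pi_j$ add a block with prices $\gamma_i=NA\cdot\mathbf 1(j\notin I_i)$. Join each $v\in W$ to it by an edge of weight $\pi_j(v)$.

- **Step 3** (the timers). For each increase of $\beta$ add a vertex $y$, called a *timer*. Suppose that the increase has size $\alpha_y$ and occurs at the vertex $v_y$ in round $i(y)$. Join $y$ to $v_y$ by an edge of weight $\alpha_y$, and set $g_i(y)=t_{i(y)}+2R$ for all $i$.

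- **Step 4** (the last block). Add a block $Z_*$ with prices $\gamma_i=\sum_{y:\,i(y)\le i}(t_i-t_{i(y)})$. Join each timer to it by an edge of weight $2R$.

**Theorem 6.** *Construction A gives a schedule on a set $W'\supseteq W$ such that*

$$\max_{X\subseteq W'\setminus W}f'_i(T\cup X)=f_i(T)\qquad\text{for all } i \text{ and all } T\subseteq W. \tag{7}$$

*A witness of the given sequence is a witness of the schedule. The schedule has at most $N+P+\kappa\mu$ vertices. The number of new edges and of changes of $g$ is $O(\kappa(\mu r+q))$, and they are produced within the same time bound. The number $K$ of Section 2.3 is $O(B+\rho A+rR)$.*

*Proof.* First we check that the prices are admissible. All of them lie between $0$ and $\max\{N,P\}R\le\mu R$. The prices of Step 4 never decrease. A price of Step 2 decreases by at most $NA$ in one round, while $\mu t_i$ increases by at least $2\mu A$.

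In Step 1 the price of block $j$ decreases only when bit $j$ is cleared. Then a bit $\ell$ with $j<\ell<L$ is set, and by (5) the decrease is

$$N\omega_j\ \le\ NA(\ell+1)2^{\ell-1}\ \le\ NLA\,2^{\ell-1}\ \le\ \mu(t_i-t_{i-1}).$$

So Lemma 5 applies to every block. On $W$ and on the timers $g_i$ is clearly nondecreasing, and we have a schedule.

Now fix $i$ and $T$. By Lemma 5 we may assume that each block is either taken whole or left out. Divide the new vertices into groups: each block of Steps 1 and 2 is a group, and $Z_*$ with the timers is one more. No edge joins two groups, so we can optimize them separately.

Taking block $\ell$ of the counter contributes $\omega_\ell|T|-i_\ell N\omega_\ell$, and leaving it out contributes zero. The better choice gives $(1-i_\ell)\omega_\ell|T|$. So the counter contributes $(R-t_i)|T|$.

In the same way, the block of $\pi_j$ contributes $\pi_j(T)$ if $j\in I_i$, and zero otherwise.

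If $Z_*$ is left out, taking a timer contributes at most $t_i-2R+A\le0$, so the best value of the last group is zero. If $Z_*$ is taken, taking the timer $y$ contributes

$$t_i-t_{i(y)}+\alpha_y\mathbf 1(v_y\in T).$$

This is nonnegative if $i(y)\le i$. It is negative otherwise, by (5). After the price of $Z_*$ is paid, what remains is $\operatorname{rise}_i(T)$. This is nonnegative, so it is the contribution of the last group.

Adding the terms of $T$ itself, the left side of (7) equals

$$(t_i-R)|T|+\beta_0(T)-\operatorname{fall}_i(T)+w[T]+(R-t_i)|T|+\sum_{j\in I_i}\pi_j(T)+\operatorname{rise}_i(T).$$

By (4) this is $f_i(T)$, which proves (7). It follows that $\max f'_i=\max f_i$, and that every maximizer of $f'_i$ meets $W$ in a maximizer of $f_i$. So witnesses are preserved.

There are $\kappa$ blocks and at most $P$ timers. Each block has $\mu r/2$ internal edges, at most $\mu$ outside edges, and at most $q+\mu$ changes. There are at most $P$ further edges and at most $P$ further changes. Each of these takes constant time to produce, the prices of Step 4 being updated from round to round.

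Finally, the weighted degree of $v$ and the numbers $|g_i(v)|$ are at most $B+\rho A+2R$ for $v\in W$. They are at most $3R$ for a timer, and at most $8Rr+2R$ in a block. This gives the bound on $K$. □

## 4. ENCODING A SEQUENCE OF MINIMUM CUT PROBLEMS

A *cut sequence* consists of a directed graph without loops, with a source $p$ and a sink $p'$, together with arc capacities $c_i$ and a threshold $\tau_i$ for each round $i=0,\dots,q-1$. These numbers are integers in $[0,U]$, where $U\ge1$. Let $\lambda_i$ be the minimum capacity of a cut from $p$ to $p'$ under $c_i$. The task is to decide, for every $i$, whether $\lambda_i\ge\tau_i$.

The *size* $M$ of the sequence is the total number of nodes, arcs, rounds and capacity changes. Insertions and deletions of arcs are changes from and to zero. So this is the decision form of fully dynamic maximum flow, with the updates known in advance.

**Theorem 7.** *From a cut sequence one can build, in $O(M\log^3M)$ time, two hub networks $G$ and $G^+$ with $O(M\log^3M)$ edges and integer targets $k_0<\dots<k_{q-1}$ such that*

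$$\lambda_i\ge\tau_i\iff\sigma(G,u_i)\ge k_i\iff F(k_i)-F^+(k_i)\le i.$$

*All targets, costs and capacities are $O(Uq\log^2M)$.*

*Proof.* By repeating the last round we may assume that $q$ is a power of two and $q\ge2$.

First we reduce the degrees. Replace each node by a path with one copy of the node for each incident arc, and at least one copy. Join consecutive copies in both directions by arcs of capacity $U$. Take any copies of the terminals as the new terminals. A cut of capacity less than $\tau_i\le U$ splits no path, so the answers do not change. Now each node meets at most five arcs.

The graph $H$ contains all nodes other than $p'$. Let $\delta^+(X)$ be the set of arcs leaving $X$. A node $v$ gets the profit

$$b_i(v)=\tau_i\mathbf 1(v=p)-c_i(\delta^+(v)).$$

For each arc $a$ that does not meet $p'$, add a vertex $v_a$ with $b_i(v_a)=c_i(a)-2U$. Join it to both ends of $a$ by edges of weight $U$. This is the usual correspondence between cuts and selection problems, see [Picard and Queyranne, 1982].

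Fix the set $X$ of chosen nodes. Taking $v_a$ contributes $c_i(a)$ if both ends of $a$ are in $X$, and at most zero otherwise. So the best profit for this $X$ is

$$\tau_i\mathbf 1(p\in X)-c_i(\delta^+(X)).$$

Hence $\max f_i=\max\{0,\tau_i-\lambda_i\}$, and $p$ is a witness.

Apply Theorem 6 with $\beta_i=b_i$, $\rho=0$ and $A=6U$. Here $N$ and $P$ are $O(M)$, and $B=O(U)$. Thus $\mu=O(M\log M)$, and $\kappa$ and $r$ are $O(\log M)$. Lemma 4 completes the proof. □

Suppose that, for some $0<\epsilon\le1$, the function $F$ could be evaluated at $m$ given targets in $O(m^{2-\epsilon})$ time on hub networks with polynomially bounded data. Then every cut sequence with polynomially bounded capacities could be answered in $M^{2-\epsilon}\log^{O(1)}M$ time. Binary search on all thresholds simultaneously would give the values $\lambda_i$ as well.

For the strength tests there is a converse, so on hub networks they are equivalent to cut sequences up to logarithmic factors.

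**Theorem 8.** *Given a hub network and integer targets $k_0,\dots,k_{q-1}$ in $[0,K]$, with $K\ge2$, the tests $\sigma(G,u_i)\ge k_i$ can be written as a cut sequence of size $O((n+m+q)\log K)$.*

*Proof.* Use the transportation problem of Lemma 3. The source has an arc of capacity $u_i(e)$ to a node for each edge $e$, and this node has arcs of capacity $u(e)$ to the ends of $e$ in $W$.

For each binary position $\ell$ add a node, with an arc of capacity $2^\ell$ from every $v\in W$. Its arc to the sink has capacity $2^\ell|W|$ if bit $\ell$ of $k_i$ is one, and zero otherwise. A flow of value $\tau_i=k_i|W|$ exists if and only if every vertex of $W$ can receive $k_i$ units. Each source arc changes at most once, and $O(\log K)$ other arcs change in each round. □

## 5. LOWER BOUNDS ON THE RUNNING TIME

We use the following hypotheses. Algorithms may be randomized, with bounded error.

- *Orthogonal Vectors* (see [Gao et al., 2017]). Given two sets of $\nu$ vectors in $\{0,1\}^\rho$, one cannot decide in time $\nu^{2-\epsilon}\rho^{O(1)}$, for any $\epsilon>0$, whether a vector of the first set is orthogonal to a vector of the second.
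- *Combinatorial $j$-clique*, for $j=3,4$ (see [Jin and Xu, 2022]). No combinatorial algorithm decides in time $O(\nu^{j-\epsilon})$, for any $\epsilon>0$, whether a graph with $\nu$ vertices has a clique of size $j$.

The word "combinatorial" is informal, and excludes methods such as fast matrix multiplication. For this reason we state the clique results as reductions. Recent preprints report refutations of several related hypotheses, among them the Strong Exponential Time Hypothesis and the clique hypothesis for unrestricted algorithms; see the introduction of [Rectangular, 2026]. We use neither of those, and we know of no refutation of the hypotheses above. Sections 2–4 do not depend on any of them.

### 5.1. The table of costs.

**Theorem 9.** *Assume the Orthogonal Vectors hypothesis, and fix $0<\gamma\le1$ and $\epsilon>0$. No algorithm computes $F(1),\dots,F(K)$ in $O(m^{1+\gamma-\epsilon})$ time for all hub networks and all $K\le m^\gamma$. This holds even if all costs and capacities are at most $2K$.*

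*Proof.* We may assume that $\epsilon<\gamma$ and $\nu\ge2$. Let $q$ be the power of two with $\nu^\gamma\le q<2\nu^\gamma$. Cover the first set of vectors by $O(\nu^{1-\gamma})$ lists of length $q$, with repetitions if needed. Let $\xi_0,\dots,\xi_{q-1}$ be one list, and let $Y$ be the second set.

For each $\eta\in Y$ the graph $H$ has two vertices $\eta$ and $p_\eta$, joined by an edge of weight one. The vertices $p_\eta$ form a path with edges of weight two. The profit of $p_\eta$ is minus its number of neighbours on the path. The profit of $\eta$ is

$$b_i(\eta)=-\langle\xi_i,\eta\rangle=-\sum_{j=1}^{\rho}\eta(j)+\sum_{j:\ \xi_i(j)=0}\eta(j).$$

This has the form (4), with one pattern for each coordinate, $A=1$, $P=0$ and $B=O(\rho)$.

Let $\partial T$ be the set of path edges with exactly one end in $T$. Then

$$f_i(T)=\sum_{\eta\in T\cap Y}\big(\mathbf 1(p_\eta\in T)-\langle\xi_i,\eta\rangle\big)-|\partial T|.$$

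So $\max f_i$ is the number of vectors of $Y$ orthogonal to $\xi_i$. A maximizer of positive value meets the path. It then contains the whole path, since otherwise adding the rest would increase its value. Hence any $p_\eta$ is a witness.

Theorem 6 and Lemma 4 give two hub networks with $O(\rho\nu\log^3\nu)$ edges and $K=O(\rho+q\log^2\nu)$. Their tables tell us which $\xi_i$ are orthogonal to a vector of $Y$. Add copies of an edge of cost $q$ until $K\le m^\gamma$. By Lemma 1 this does not change the tables, and we still have $m\le\nu(\rho\log\nu)^{O(1)}$.

Run the supposed algorithm for every list, with $O(\log\nu)$ repetitions if it is randomized. The total time is $\nu^{2-\epsilon}(\rho\log\nu)^{O(1)}$, which contradicts the hypothesis. □

By Lemma 3 the table takes $m^{1+\gamma+o(1)}$ time on these networks, so the exponent in Theorem 9 is best possible.

The *maximum density* of a weighted graph is the maximum of $w[T]/|T|$ over nonempty vertex sets $T$.

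**Theorem 10.** *Assume the Orthogonal Vectors hypothesis, and fix $\epsilon>0$. Given a list of $m$ edges with integer weights $O(m)$, no algorithm computes the strength of every prefix of the list in total time $O(m^{2-\epsilon})$. The same holds for the maximum density.*

*Proof.* Use the schedule from the proof of Theorem 9 with $\gamma=1$. For the strength, list the edges of $G$ in order of cost and apply Lemma 4 b).

For the density, let $w'$ be the edge weights of the schedule. Take two copies of its graph. In round $i$, join the two copies of each vertex $v$ by edges of total weight $2a_i(v)$, where $a_i(v)=K-g_i(v)>0$. As $i$ goes down from $q-1$ to $0$, each change of $g$ inserts one edge.

Choose $S$ in the first copy and $T$ in the second. The weight that they span, minus $(K-t_i)(|S|+|T|)$, is

$$w'[S]+w'[T]+2a_i(S\cap T)-(K-t_i)(|S|+|T|)\ \le\ f'_i(S)+f'_i(T),$$

with equality if $S=T$. So the maximum density exceeds $K-t_i$ if and only if $\max f'_i>0$. □

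Reading the list backwards gives the same bounds for deletions. The maximum density takes $O(\log m)$ maximum flow computations [Goldberg, 1984]. So, under the hypothesis, recomputing it after every insertion is optimal up to a factor $m^{o(1)}$.

### 5.2. Dense networks.

Let $\operatorname{mst}(d)$ be the cost of a minimum spanning tree. The *robustness function* of [Frederickson and Solis-Oba, 1999] is

$$\Psi(b)=\max\{\operatorname{mst}(d+z): z\ge0,\ uz\le b\},\qquad b\ge0.$$

It is concave and piecewise linear. The partition inequalities of (1), with $x\ge0$, describe $k$ times the dominant of the spanning tree polytope, see [Barahona, 2006, Section 2.2]. Dualizing the constraints $x\le u$ therefore gives

$$F(k)=\max_{z\ge0}\{k\operatorname{mst}(d+z)-uz\}=\max_{b\ge0}\{k\Psi(b)-b\}. \tag{8}$$

**Theorem 11.** *Let $0<\epsilon\le1$. Suppose that one of the following can be done in $O(n^{4-\epsilon})$ time on hub networks with $O(n^2)$ edges and integer data $O(n^4)$:*

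a) *evaluating $F$ at $n^2$ given targets,*

b) *listing the linear pieces of $F$,*

c) *listing the linear pieces of $\Psi$.*

*Then a 4-clique in a graph with $\nu$ vertices can be detected in $O(\nu^{4-\epsilon}\log^8\nu)$ time, by a combinatorial reduction.*

*Proof.* Given the pieces of $F$, one value of $F$ is found by binary search. By (8) the same holds given the pieces of $\Psi$. So it is enough to treat a).

Let $J$ be the given graph. We may assume that $\nu\ge2$ is a power of two, and we name the vertices of $J$ by binary strings of length $\log_2\nu$. The graph $H$ contains $J$, with unit weights. It has a vertex $p$ joined to all vertices of $J$. For each vertex $a$ of $J$ it has two *selectors* $x_a$ and $x'_a$, each joined to the neighbours of $a$. All edges outside $J$ have weight $\nu$.

There are $q=\nu^2$ rounds, one for each ordered pair $(a,c)$ of vertices of $J$. In this round $p$ has profit $0$, and each vertex of $J$ has profit $-3\nu$. The selectors $x_v$ and $x'_v$ have profits

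$$-\nu^2\operatorname{dist}(v,a)\qquad\text{and}\qquad-\nu^2\operatorname{dist}(v,c),$$

where $\operatorname{dist}$ is the Hamming distance. Each of these equals $-\nu^2\log_2\nu$ plus $\nu^2$ for every position in which the two strings agree. So the profits have the form (4) with $A=\nu^2$, $P=0$ and $\rho=4\log_2\nu$. There is one pattern for each kind of selector, each position and each binary digit.

Let $T$ be a maximizer in the round $(a,c)$. A selector has weighted degree less than $\nu^2$, so $T$ contains no selector other than $x_a$ and $x'_c$. Let $v\in T$ be a vertex of $J$. If $v$ had at most two neighbours in $T\cap\{p,x_a,x'_c\}$, it would contribute at most $-3\nu+2\nu+(\nu-1)<0$. Hence all three are in $T$, and $v$ is a common neighbour of $a$ and $c$.

It follows that the maximum profit is the number of edges of $J$ between common neighbours of $a$ and $c$, and that $p$ is a witness. Thus $J$ has a 4-clique if and only if the maximum is positive in some round in which $ac$ is an edge.

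Theorem 6 gives networks with $n=\Theta(\nu\log^2\nu)$ vertices, $O(\nu^2\log\nu)$ edges and $K=O(\nu^4\log^2\nu)$. By Lemma 4, the values of $F$ and $F^+$ at $\nu^2$ targets decide all rounds. □

This bound is not caused by the size of the output. Each term in Lemma 1 is a convex function of $k$ with integer slopes between $0$ and $n-1$. So in these networks $F$ has only $O(qn)=O(n^3)$ pieces.

### 5.3. Unit capacities.

With $O(n^2)$ edges of capacity one, only $O(n)$ integer targets are feasible. The whole table then takes $n^{3+o(1)}$ time in any such graph with polynomially bounded costs, by [Fleischmann et al., 2026]. The corresponding lower bound does not need the counter.

**Theorem 12.** *Let $0<\epsilon\le1$. Suppose that, in multigraphs with $O(n^2)$ edges of capacity one and costs $O(n)$, the minimum cost of $k$ disjoint spanning trees can be computed for all feasible integers $k$ in total time $O(n^{3-\epsilon})$. Then a triangle in a graph with $\nu$ vertices can be detected in $O(\nu^{3-\epsilon})$ time, by a combinatorial reduction.*

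*Proof.* Let the given graph have vertices $0,\dots,\nu-1$. Make four copies $v^1,\dots,v^4$ of each vertex. For each ordered pair $(a,c)$ of adjacent vertices, add the arcs $(a^j,c^{j+1})$ for $j=1,2,3$. Add a node $p$, with an arc to it from every $v^1$. Let $H$ be the underlying graph, with unit weights, and put

$$b_i(z)=\mathbf 1(z=i^1)-\mathbf 1(z=i^4)-|\delta^+(z)|.$$

Then

$$f_i(T)=\mathbf 1(i^1\in T)-\mathbf 1(i^4\in T)-|\delta^+(T)|.$$

This is positive exactly when $T$ contains $i^1$, misses $i^4$, and has no leaving arc. Such a set exists if and only if $i$ lies in no triangle, and every such set contains $p$.

Each profit changes by at most one per round. So $t_i=i$ and $g_i(z)=i-b_i(z)$ define a schedule with witness $p$. The networks of Section 2.3 have $4\nu+2$ vertices, $K=O(\nu)$, and total capacity $O(\nu^2)$. Replace each edge by parallel edges of capacity one. For integer data (1) has an integer optimum [Barahona, 2006, Theorem 15], so $F(k)$ is the minimum cost of $k$ disjoint spanning trees. Lemma 4 now tells us which vertices lie in a triangle. □

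## REFERENCES

[Abboud and Vassilevska Williams, 2014] Abboud, A. and Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. In *Proc. FOCS 2014*. arXiv:1402.0054.

[Allman et al., 2022] Allman, M., Lo, V., and McCormick, S. T. (2022). Complexity of source-sink monotone 2-parameter min cut. *Oper. Res. Lett.*, 50:84–90.

[Barahona, 2006] Barahona, F. (2006). Network reinforcement. *Math. Program.*, 105:181–200.

[Carstensen, 1983] Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Math. Programming*, 26:64–75.

[Cheng and Cunningham, 1994] Cheng, E. and Cunningham, W. H. (1994). A faster algorithm for computing the strength of a network. *Inf. Process. Lett.*, 49:209–212.

[Cunningham, 1985] Cunningham, W. H. (1985). Optimal attack and reinforcement of a network. *J. ACM*, 32:549–561.

[Dahlgaard, 2016] Dahlgaard, S. (2016). On the hardness of partially dynamic graph problems and connections to diameter. In *Proc. ICALP 2016*. arXiv:1602.06705.

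[Edmonds, 1970] Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, pages 69–87. Gordon and Breach.

[Fleischmann et al., 2026] Fleischmann, H., Saranurak, T., Wang, B., and Zhou, Z. (2026). Exact (min-cost) arborescence packing and tree packing in almost-linear time. arXiv:2612.22926.

[Frederickson and Solis-Oba, 1999] Frederickson, G. N. and Solis-Oba, R. (1999). Increasing the weight of minimum spanning trees. *J. Algorithms*, 33:244–266.

[Gabow, 1998] Gabow, H. N. (1998). Algorithms for graphic polymatroids and parametric $\overline{s}$-sets. *J. Algorithms*, 26:48–86.

[Gale, 1957] Gale, D. (1957). A theorem on flows in networks. *Pacific J. Math.*, 7:1073–1082.

[Gallo et al., 1989] Gallo, G., Grigoriadis, M. D., and Tarjan, R. E. (1989). A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 18:30–55.

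[Gao et al., 2017] Gao, J., Impagliazzo, R., Kolokolova, A., and Williams, R. (2017). Completeness for first-order properties on sparse structures with algorithmic applications. In *Proc. SODA 2017*.

[Goldberg, 1984] Goldberg, A. V. (1984). Finding a maximum density subgraph. Technical report, University of California, Berkeley.

[Henzinger et al., 2015] Henzinger, M., Krinninger, S., Nanongkai, D., and Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proc. STOC 2015*. arXiv:1511.06773.

[Jin and Xu, 2022] Jin, C. and Xu, Y. (2022). Tight dynamic problem lower bounds from generalized BMM and OMv. In *Proc. STOC 2022*.

[Nash-Williams, 1961] Nash-Williams, C. St. J. A. (1961). Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450.

[Picard and Queyranne, 1982] Picard, J. C. and Queyranne, M. (1982). Selected applications of minimum cuts in networks. *INFOR*, 20:394–422.

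[Rectangular, 2026] Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations (2026). arXiv:2612.27091.

[Saranurak and Wang, 2026] Saranurak, T. and Wang, B. (2026). A note on the hardness of partially dynamic max flow. arXiv:2611.10181.

[Tutte, 1961] Tutte, W. T. (1961). On the problem of decomposing a graph into n connected factors. *J. London Math. Soc.*, 36:221–230.

[van den Brand et al., 2023] van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. FOCS 2023*. arXiv:2309.16629.
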